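# Long-Packet Feedback Coding Attains the Maximum Age-of-Information Limit of Broadcast Erasure Channels Within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Sinha and Jagannathan showed that the best scheduler for $N$ users on independent erasure channels, with success probabilities $p_1\le\dots\le p_N$, has long-term maximum Age-of-Information (AoI) $S=\sum_i1/p_i$. We study the same channel when the base station may code across users, assuming overhearing, public acknowledgements from all users, and zero-error decoding. Let $\Lambda=\sum_k\big(1-\prod_{i\le k}(1-p_i)\big)^{-1}$. No code has maximum AoI below $\Lambda$, and for packets of at least $N^{2N}$ bits an explicit XOR code achieves $O(\Lambda\log(2S/\Lambda))$. When all $p_i$ equal $p\le1/N$, this replaces $N/p$ by $O(\log^2N)/p$. On adversarial channels, where every scheduler has competitive ratio $\Omega(N/\log N)$, we show that the optimal ratio with such packets is $\Theta(\log N)$, and that packets of polynomial length already give $O(N^{3/4+\varepsilon})$. Finally, on independent channels with success probabilities bounded away from zero, the optimal maximum AoI is $(1+o(1))N$ at every packet length.

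**Index Terms:** Age-of-Information, Broadcast Erasure Channel, Network Coding, Competitive Ratio.

## I. Introduction

A group of devices that perform a joint control task is only as well informed as its most outdated member. The *Age-of-Information* (AoI) of a user equipment (UE) is the time since the generation of the newest update that it holds [2]. The maximum AoI over all UEs is therefore a natural cost for such applications.

Srivastava, Sinha and Jagannathan [1] minimized the long-term average of this cost, which they call peak-AoI, for a Base Station (BS) that sends one UE's packet per slot over erasure channels. Serving the oldest UE is exactly optimal, needs no channel statistics, and costs $S=\sum_i1/p_i$. This is the reciprocal of the largest throughput that a scheduler can give to all UEs simultaneously.

A scheduler makes no use of packets that reach the wrong UE. Coding does use them, and it can raise the common throughput by a factor as large as $\Theta(N/\log N)$ [3], [4]. However, that gain is established in the limit of many packets per UE, whereas freshness requires delivering *one* packet to each UE quickly. This leads to two problems.

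**Problem (1):** On the channel of [1], what is the smallest maximum AoI over all codes?

**Problem (2):** On an arbitrary sequence of erasures, how close can a causal code come to a BS that knows the sequence in advance?

For long packets and public feedback from all UEs, we solve Problem (1) within a factor logarithmic in the throughput gain of coding, and Problem (2) within a constant factor. The table lists the main consequences, with $B$ the packet length in bits.

| Setting | Scheduling | Coding | Packet length |
|---|---|---|---|
| Maximum AoI, all $p_i=p\le1/N$ | $N/p$ | $\Omega(\log N)/p$ to $O(\log^2N)/p$ | $B\ge N^{2N}$ |
| Maximum AoI, $p_i\ge\theta$ for fixed $\theta>0$ | $\sum_i1/p_i$ | $(1+o(1))N$ | any |
| Adversarial competitive ratio | $\Omega(N/\log N)$ | $\Theta(\log N)$ | $B\ge N^{2N}$ |
| Adversarial competitive ratio | $\Omega(N/\log N)$ | $O(N^{3/4+\varepsilon})$ | $B\ge N^{c(\varepsilon)}$ |

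*Related Work.* Wang [3] and Gatzianas, Georgiadis and Tassiulas [4] studied the feedback capacity of the broadcast erasure channel. Our converse adapts their degraded-channel argument to a time window of random length. Bhattacharjee and Sinha [5] studied the maximum AoI under adversarial erasures. They proved that serving the oldest UE is $2N$-competitive and that every scheduler has ratio $\Omega(N/\ln N)$. Their hard instance is memoryless, so feedback from all UEs does not help a scheduler on it.

The closest work is that of Chen and Saeedi Bidokhti [6]. They showed that XOR coding can lower the average AoI of two UEs, derived a lower bound from the capacity region, and expected larger gains with many UEs. The sequel [7] treats more UEs through bounds and simulations. We are not aware of an earlier characterization of the coded optimum within a logarithmic factor for all $N$ and all success probabilities.

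Our codes build on several known ideas. Maddah-Ali and Tse [8] use delayed feedback to turn data wanted by $k$ users into data wanted by $k+1$ users, which takes $N$ phases. Our code halves the outstanding data in each phase and needs only one reception per UE per phase. Its first phase is the simplest coded caching scheme of Maddah-Ali and Niesen [9]. Yao and Jafar [10] obtained a related compression, independent of the number of users, for generic linear side information. Our polynomial-length code adapts a construction of Alon, Moitra and Sudakov [11], whose relevance to caching was observed in [12].

Section II defines the model. Sections III and IV treat Problems (1) and (2), respectively, and Section V concludes. The remaining proofs are in the Appendix.

## II. System Model

A BS serves $N\ge2$ UEs in slots $t=1,2,\dots$. In slot $t$ it obtains an update $U_i(t)\in\{0,1\}^B$ for each UE $i$. All updates are independent and uniform. The BS transmits one packet $X(t)\in\{0,1\}^B$, which is received by a set $A(t)\subseteq[N]$ of UEs and erased at the others. At the end of the slot, $A(t)$ becomes known to the BS and to all UEs.

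A *policy* chooses $X(t)$ as an arbitrary function of the updates generated up to slot $t$, the sets $A(1),\dots,A(t-1)$, and a public random seed. The updates, the seed and the *pattern* $\omega=(A(t))_{t\ge1}$ are mutually independent. A *scheduler* is a policy that always sends one of the $U_i(t)$. A *clairvoyant* policy may also depend on the whole of $\omega$.

UE $i$ *holds* $U_i(s)$ after slot $t\ge s$ if, given the seed and the pattern, $U_i(s)$ is a function of the packets that it has received up to slot $t$. Its age is
$$h_i(t)=t+1-\max\{s:\text{UE } i\text{ holds }U_i(s)\text{ after slot }t\},$$
with $\max\emptyset=0$. As in [1], receiving a fresh uncoded update resets the age to $1$. We write
$$h_{\max}(t)=\max_ih_i(t),\qquad C_T=\sum_{t=1}^Th_{\max}(t),\qquad H_n=\sum_{k=1}^n\frac1k.$$

## III. Minimizing the Maximum Age-of-Information with Coding

In this section, the events $\{i\in A(t)\}$ are independent over $i$ and $t$, with probabilities $0<p_1\le\dots\le p_N$. Define
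$$\lambda^\pi=\limsup_{T\to\infty}\frac{\mathbb E\,C_T}{T},\qquad\lambda_B^*=\inf_\pi\lambda^\pi,$$
where $\pi$ ranges over policies with packet length $B$. Put
$$\bar p_k=1-\prod_{i\le k}(1-p_i),\qquad\Lambda=\sum_{k=1}^N\frac1{\bar p_k},\qquad G=\frac S\Lambda\ge1.$$

> **Theorem 1 (Limit of the Maximum AoI).**
> (a) For every $B$, we have $\lambda^*_B\ge\Lambda$.
>
> (b) If $B\ge N^{2N}$, a deterministic policy that does not know the $p_i$ achieves $\lambda^\pi\le4(\lceil\log_2N\rceil+1)\Lambda$.
>
> (c) If $B\ge N^{2N}$, then $\lambda^*_B\le468\,\Lambda\log_2(2G)$.

For large alphabets, $1/\Lambda$ is the largest common throughput achievable with feedback and unlimited delay [3, Proposition 5]. Thus $G$ is the throughput gain of coding. Theorem 1 says that, for long packets, the freshness gain $S/\lambda_B^*$ lies between $\Omega(G/\log 2G)$ and $G$.

The proof expresses the cost in terms of the time needed to refresh all UEs. We then reduce the erasure channel to a channel that permutes $N$ packets among the UEs, and construct a code for that channel.

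### A. Refresh Times and Shuffles

The *refresh time* $\tau(s)$ is the least $k\ge1$ such that, after slot $s+k-1$, every UE holds an update generated in slot $s$ or later. It is infinite if no such $k$ exists.

> **Lemma 2.** For every policy, seed and pattern,
> $$C_T=\sum_{s=1}^T\min\{\tau(s),\,T+2-s\}.$$

*Proof.* For $1\le s\le t$, we have $\tau(s)>t-s+1$ exactly when $s>t+1-h_{\max}(t)$. Hence
$$h_{\max}(t)=1+\#\{s\in[t]:\tau(s)>t-s+1\}.$$
Sum over $t\le T$ and exchange the order of summation. Each $s$ contributes $1+\min\{\tau(s)-1,\,T-s+1\}$. ∎

In particular, for every integer $K\ge 1$,
$$\inf_s\mathbb E\min\{\tau(s),K\}\le\lambda^\pi\le\sup_s\mathbb E\,\tau(s).\tag{1}$$

Call a set of slots *matchable* if its slots can be assigned to distinct UEs, each of which received its assigned slot. Let $m(s)$ be the least $k$ such that $\{s,\dots,s+k-1\}$ contains a matchable set of $N$ slots.

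A *shuffle* transmits packets $P_1,\dots,P_N$ in order, by the following rule.

> After each slot, *keep* the slot if it forms a matchable set together with the slots already kept in this shuffle. If it is kept, move to the next packet. Otherwise repeat the current packet.

The matchable sets form a matroid [13], so the kept slots are always a largest matchable subset of the slots used. Consequently, a shuffle that starts in slot $s$ lasts exactly $m(s)$ slots. It ends with a permutation $\sigma$ such that UE $i$ has received $P_{\sigma(i)}$. Everyone computes the same $\sigma$ from the feedback by a fixed rule.

An *$L$-shuffle code* delivers one $B$-bit message to each UE in $L$ shuffles, whichever permutations occur. Its packets may depend on the permutations of earlier shuffles, and short packets are padded with zeros. Such a code defines the following policy.

> **SC (Shuffle-and-Code):** Work in consecutive epochs of $L$ shuffles. In each epoch, use the code to deliver the updates generated in its first slot.

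### B. The Transposition Code

Sending each message to everybody takes $N$ shuffles. The next result shows that logarithmically many suffice.

> **Theorem 3.** Let $R=\lceil\log_2N\rceil$. There is an integer $B_N\le N^{2N}$ such that an $(R+1)$-shuffle code exists whenever $B_N$ divides $B$. A $2(R+1)$-shuffle code exists for every $B\ge N^{2N}$. Both codes use only splitting and XOR.

*Explanation.* Write the $N$ messages as the rows of an $N\times N$ array and shuffle its columns. After renumbering the columns, UE $i$ wants row $i$ and knows column $i$. It therefore suffices to give it row $i$ of the XOR of the array with its transpose. That array is symmetric, so it contains only half as much data. The construction makes this step repeatable.

*Proof.* Let $I_0=[N]$, and let $I_{r+1}$ be the set of two-element subsets of $I_r$. Define supports recursively by
$$\operatorname{supp}i=\{i\},\qquad\operatorname{supp}\{u,v\}=\operatorname{supp}u\cup\operatorname{supp}v.$$
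A permutation $\sigma$ of $[N]$ acts bijectively on each $I_r$ by $\sigma\{u,v\}=\{\sigma u,\sigma v\}$, and $\operatorname{supp}\sigma u=\sigma(\operatorname{supp}u)$.

Put $n_r=|I_r|\le N^{2^r}$ and $B_N=n_0\cdots n_{R-1}\le N^{2N}$. Suppose that $B_N$ divides $B$, and set $b_0=B$ and $b_{r+1}=b_r/n_r$ for $r<R$.

At stage $r$, the BS has a *pool* of blocks $Z_u\in\{0,1\}^{b_r}$, indexed by $u\in I_r$. UE $i$ *needs* $Z_u$ if $i\in\operatorname{supp}u$. At stage $0$, the block $Z_i$ is the message of UE $i$.

*Encoding.* At stage $r<R$, split each $Z_u$ into $n_r$ pieces $Z_{u,v}$, $v\in I_r$, of $b_{r+1}$ bits each. Shuffle the packets
$$P_a=\big(Z_{u,v}:\ u,v\in I_r,\ a\in\operatorname{supp}v\big),\qquad a\in[N].$$
When the permutation $\sigma$ is known, form the next pool:
$$Z_{\{u,v\}}=Z_{u,\sigma v}\oplus Z_{v,\sigma u},\qquad\{u,v\}\in I_{r+1}.\tag{2}$$

*Packet size.* Let $d_r$ be the number of $v\in I_r$ whose support contains a given $a$. Then $d_0=1$ and $d_{r+1}\le d_rn_r$, so $d_rb_r\le B$ by induction. The packet $P_a$ has $n_rd_rb_{r+1}=d_rb_r\le B$ bits.

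*Pool size.* We have
$$n_{r+1}b_{r+1}=\binom{n_r}2\frac{b_r}{n_r}\le\frac{n_rb_r}2.$$
The pool at stage $R$ therefore has at most $NB/2^R\le B$ bits. One last shuffle, in which all $N$ packets equal this pool, gives it to every UE.

*Decoding.* Suppose that UE $i$ knows all the blocks that it needs at stage $r+1$. Let $u\in I_r$ with $i\in\operatorname{supp}u$, and let $\sigma$ be the permutation of stage $r$. Since $\sigma(i)\in\operatorname{supp}\sigma u$, the packet $P_{\sigma(i)}$ contains $Z_{v,\sigma u}$ for every $v\in I_r$. In particular, it contains $Z_{u,\sigma u}$.

For $v\ne u$, UE $i$ needs $Z_{\{u,v\}}$ and hence knows it. It obtains $Z_{u,\sigma v}$ from (2). As $v$ ranges over $I_r$, so does $\sigma v$, and the UE recovers all of $Z_u$. By backward induction it recovers $Z_i$.

Finally, for any $B\ge B_N$, cover each message by two segments of length $\lfloor B/B_N\rfloor B_N\ge B/2$ and run the code twice. ∎

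### C. A Converse for All Codes

The next lemma holds for any distribution of the pattern. We use it again in Section IV.

> **Lemma 4.** Fix a policy, integers $s,K\ge1$, and sets $\emptyset=J_0\subset J_1\subset\dots\subset J_d\subseteq[N]$. Let $e=s+\min\{\tau(s),K\}$ and
> $$\rho_j(t)=\mathbb P\big(A(t)\cap J_j\ne\emptyset\mid A(1),\dots,A(t-1)\big).$$
> There are random variables $\delta_j(t)\ge0$ with $\sum_{j=1}^d\delta_j(t)\le1$ such that, for every $j\in[d]$,
> $$|J_j\setminus J_{j-1}|\;\mathbb P(\tau(s)\le K)\le\mathbb E\sum_{t=s}^{e-1}\rho_j(t)\delta_j(t).\tag{3}$$

*Proof.* First fix the seed and the pattern, so that entropies $\mathsf H$ and mutual informations $\mathsf I$ are taken over the updates alone.

Let $D_j$ consist of all updates generated before slot $s$, together with the updates for $J_j$ generated in slots $s,\dots,s+K-1$. Let $Y_j(t)$ list the packets of slots $s,\dots,t-1$ that reached at least one member of $J_j$. Put
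$$\phi_j(t)=\frac1B\,\mathsf H\big(X(t)\mid D_j,Y_j(t)\big),\qquad\delta_j(t)=\phi_{j-1}(t)-\phi_j(t).$$
Conditioning reduces entropy, so $1\ge\phi_0(t)\ge\dots\ge\phi_d(t)\ge0$. This gives the stated constraints on the $\delta_j(t)$.

Suppose that $\tau(s)\le K$. The packets sent before slot $s$ are functions of $D_0$. Thus $D_0$ and $Y_j(e)$ determine, for each UE in $J_j\setminus J_{j-1}$, an update generated in slots $s,\dots,e-1$. These updates belong to $D_j$ and are independent of $D_{j-1}$. Hence, in all cases,
$$
\begin{aligned}
B\,|J_j\setminus J_{j-1}|\,\mathbf 1\{\tau(s)\le K\}&\le\mathsf I\big(D_j;Y_j(e)\mid D_{j-1}\big)\\
&=\sum_{t=s}^{e-1}\mathbf 1\{A(t)\cap J_j\ne\emptyset\}\,\mathsf I\big(D_j;X(t)\mid D_{j-1},Y_j(t)\big)\\
&\le B\sum_{t=s}^{e-1}\mathbf 1\{A(t)\cap J_j\ne\emptyset\}\,\delta_j(t).
\end{aligned}
$$
The last step uses the fact that $Y_j(t)$ contains $Y_{j-1}(t)$.

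Both $\delta_j(t)$ and the event $\{t<e\}$ are determined by the seed and $A(1),\dots,A(t-1)$. Taking expectations therefore replaces each indicator by $\rho_j(t)$, which proves (3). ∎

### D. Proof of Theorem 1

(a) Apply Lemma 4 with $J_j=[j]$, so that $\rho_j(t)=\bar p_j$. Write $y=\mathbb E\min\{\tau(s),K\}$. Dividing (3) by $\bar p_j$ and summing over $j$ gives $\Lambda\,\mathbb P(\tau(s)\le K)\le y$. Also $K\,\mathbb P(\tau(s)>K)\le y$. Thus $y\ge(1/\Lambda+1/K)^{-1}$. Apply (1) and let $K\to\infty$.

(b) Suppose that a shuffle has kept $N-k$ slots, and fix an assignment of these slots to UEs. The next slot is kept whenever one of the $k$ unassigned UEs receives it, which has probability at least $\bar p_k$. Given any history, the expected remaining length of a shuffle is therefore at most $\sum_k1/\bar p_k=\Lambda$.

From any slot, SC refreshes all UEs by the end of the following epoch. By (1),
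$$\lambda^{\mathsf{SC}}\le2L\Lambda.\tag{4}$$
Theorem 3 supplies $L=2(\lceil\log_2N\rceil+1)$.

(c) We apply the same code separately to groups of UEs with similar channels. The calculation is in Appendix A. ∎

*Discussion.* Since $(1-p)^k\le1/(1+kp)$, we have
$$\max\Big\{1,\frac1{kp}\Big\}\le\frac1{1-(1-p)^k}\le1+\frac1{kp}.\tag{5}$$
For equal probabilities $p$, it follows that $\Lambda=\Theta(N+p^{-1}\log N)$, while $S=N/p$. With long packets and up to logarithmic factors, the cost of sharing the channel and the cost of erasures add under coding. Under scheduling they multiply.

### E. Large Deviations and Short Packets

It is shown in [1] that the optimal tail exponent among schedulers is $-\ln(1-p_1)$. Coding cannot improve this exponent, and SC attains it.

> **Proposition 5.** Let $p_1<1$ and $t\ge k\ge2LN$. Under SC with an $L$-shuffle code,
> $$(1-p_1)^k\le\mathbb P\big(h_{\max}(t)>k\big)\le2LN\,k^{2LN}(1-p_1)^{k-2LN}.$$
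> The lower bound holds for every policy.

*Proof.* If UE 1 receives none of the last $k$ packets, its age exceeds $k$. This gives the lower bound.

If the last $k$ slots include $2LN$ kept slots, they contain a complete epoch, and then $h_{\max}(t)\le k$. Each slot is kept with conditional probability at least $p_1$. The tail is therefore at most $\mathbb P(\mathrm{Bin}(k,p_1)<2LN)$, which is at most the stated bound. ∎

When the channels stay bounded away from complete erasure as $N$ grows, both the logarithmic gap and the need for long packets disappear.

> **Theorem 6.** Fix $\theta>0$ and suppose that $p_1\ge\theta$. For every $B\ge1$, as $N\to\infty$,
> $$N\le\lambda^*_B\le N+O_\theta\Big(\frac{N\ln\ln N}{\ln N}\Big).$$
> The upper bound is achieved by XORs of whole packets, without knowledge of $\theta$ or the $p_i$.

The proof is in Appendix B. It uses the clique-cover coding of Birk and Kol [14] and the greedy colouring analysis of Grimmett and McDiarmid [15].

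## IV. Minimizing the Maximum Age-of-Information under Adversarial Erasures

We now allow an arbitrary pattern. Let $C_T^*(\omega)$ be the least cost of any clairvoyant policy, coded or not. The *competitive ratio* of a policy $\pi$ is
$$\eta^\pi=\sup_{\omega,T}\frac{\mathbb E\,C^\pi_T(\omega)}{C_T^*(\omega)},$$
where the expectation is over the seed.

> **Theorem 7 (Optimal Competitive Ratio).**
> (a) SC with an $L$-shuffle code has $\eta^{\mathsf{SC}}\le3L$.
>
> (b) Every policy has $\eta^\pi\ge(\frac12-o(1))\ln N$ as $N\to\infty$, uniformly in $\pi$ and $B$.
>
> In particular, for $B\ge N^{2N}$ the optimal competitive ratio is $\Theta(\log N)$.

*Proof.* (a) We first show that every clairvoyant policy has $\tau(s)\ge m(s)$. If $k<m(s)$, Hall's theorem gives a set $J$ of UEs that together receive fewer than $|J|$ of the slots $s,\dots,s+k-1$. Fix the seed and the updates generated before slot $s$. What these UEs have received then takes fewer than $2^{|J|B}$ values, so it cannot determine $|J|$ new updates.

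Let $\ell_1,\ell_2,\dots$ be the lengths of the shuffles of SC, with the last one cut off at slot $T$. By the preceding paragraph, every clairvoyant policy has maximum age at least $k+1$ in the $k$th slot of shuffle $j$, for $k<\ell_j$. In the remaining slot its maximum age is at least $1$. Hence
$$C^*_T\ge\sum_j\frac{\ell_j(\ell_j+1)}2.\tag{6}$$

We bound the cost of SC by an interval argument similar to that of [5]. Call two distinct shuffles *linked* if they lie in the same epoch or in adjacent epochs. In the $k$th slot of shuffle $j$, the maximum age under SC is at most $1+k$ plus the total length of the earlier shuffles linked to $j$.

Each shuffle is linked to at most $3L-1$ others. Using $\ell_j\ell_{j'}\le(\ell_j^2+\ell_{j'}^2)/2$, we obtain
$$C_T^{\mathsf{SC}}\le\sum_j\Big(\ell_j+\frac{\ell_j(\ell_j+1)}2+\frac{3L-1}2\,\ell_j^2\Big)\le3L\sum_j\frac{\ell_j(\ell_j+1)}2.$$
Together with (6), this proves (a).

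(b) Divide time into frames of $N$ slots. In each frame, let the UEs receive one slot each, in an independent uniformly random order. A clairvoyant scheduler serves the sole receiver of each slot, so $C_T^*\le2NT$ on every such pattern. By (1), which holds for any distribution of the pattern, it suffices to find $K$ such that, uniformly in $s$,
$$y:=\mathbb E\min\{\tau(s),K\}\ge(1-o(1))N\ln N.\tag{7}$$

Take $K=\kappa N$ with $\kappa=\lceil(\ln N)^{5/4}\rceil$. Apply Lemma 4 to the chain consisting of $\emptyset$ and the sets $J_j=[j^3]$, for integers $\ln N\le j\le N^{1/3}$. The set $J_j$ adds at least $3j(j-1)$ UEs to its predecessor.

Suppose that $r$ slots of the current frame remain, including slot $t$. The UEs yet to receive form a uniformly random $r$-subset, and $\rho_j(t)$ is the fraction of this subset that lies in $J_j$. This fraction has mean $j^3/N$ and variance at most $j^3/(Nr)$. Each value of $r$ occurs $\kappa$ times in $K$ consecutive slots, so
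$$\sum_{t=s}^{s+K-1}\mathbb E\Big|\rho_j(t)-\frac{j^3}N\Big|\le\kappa\sum_{r=1}^N\sqrt{\frac{j^3}{Nr}}\le2\kappa j^{3/2}.$$
As $0\le\delta_j(t)\le1$, inequality (3) gives
$$3j(j-1)\,\mathbb P(\tau(s)\le K)\le\frac{j^3}N\,\mathbb E\sum_{t=s}^{e-1}\delta_j(t)+2\kappa j^{3/2}.$$
Dividing by $j^3$ and summing over $j$ yields
$$\big(\ln N-O(\ln\ln N)\big)\,\mathbb P(\tau(s)\le K)\le\frac yN+O\big((\ln N)^{3/4}\big).\tag{8}$$

If $y\ge N\ln N$, then (7) holds. Otherwise $\mathbb P(\tau(s)>K)\le y/K\le(\ln N)^{-1/4}$, and (7) follows from (8).

The last assertion of the theorem follows from (a), (b) and Theorem 3. ∎

The transposition code needs very long packets. A polynomial improvement over every scheduler is possible without them.

> **Theorem 8.** For every $\varepsilon>0$ there is a constant $c$ such that, for all $N\ge2$ and $B\ge N^c$, an $L$-shuffle code exists with $L\le cN^{3/4+\varepsilon}$. Encoding and decoding take time polynomial in $N$ and $B$. With this code, SC has competitive ratio at most $3cN^{3/4+\varepsilon}$.

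The proof is in Appendix C.

## V. Conclusion

With public feedback from all UEs and long packets, the optimal maximum AoI on independent erasure channels equals the reciprocal of the symmetric feedback capacity, up to a factor logarithmic in the throughput gain of coding. Under the same assumptions on feedback and packet length, coding lowers the adversarial competitive ratio from nearly linear in $N$ to $\Theta(\log N)$.

Two questions remain open. We do not know whether the logarithm in Theorem 1(c) is necessary on independent channels. We also do not know whether packets of polynomial length allow a polylogarithmic competitive ratio. At its present packet length, Theorem 3 establishes an information-theoretic limit and is not a practical protocol.

## Appendix

### A. Proof of Theorem 1(c)

For $j\ge1$, let class $j$ consist of the $\nu_j$ UEs with $2^{-j}<p_i\le2^{1-j}$. All sums over $j$ below run over nonempty classes. Put
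$$x_j=\min\{\nu_j,2^j\},\qquad a_j=\nu_j+2^jH_{\nu_j}.$$

If $\nu_j\le4^j$, class $j$ forms a single group. Otherwise, divide it as evenly as possible into $\lfloor\nu_j/4^j\rfloor$ groups, whose sizes then lie between $4^j$ and $2\cdot4^j$. In both cases each group has at most $2x_j^2$ members. By Theorem 3, it can be served in at most $4\log_2x_j+6$ shuffles among its own members. A group of one UE needs just one shuffle. The policy serves the groups cyclically, with fresh updates each time.

By (5) and the argument for part (b), a shuffle in a class-$j$ group of size $n$ has expected remaining length at most $n+2^jH_n$, given any history. If $n\ge4^j$, this is at most $3n$, because $H_n\le2\sqrt n$. Summing over the groups of class $j$ gives at most $3a_j$. The expected remaining length of a full cycle is therefore always at most
$$\mu=3\sum_ja_j(4\log_2x_j+6),$$
and (1) gives $\lambda^*_B\le2\mu$.

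We need two estimates. First, $\Lambda\ge N$, and $\Lambda\ge\sum_k1/(kp_k)$ because $\bar p_k\le kp_k$. Every $k\le\nu_j$ satisfies $p_k\le2^{1-j}$. Therefore
$$\sum_ja_j\le N+\sum_{k=1}^N\frac1k\sum_{j:\,2^j\le2/p_k}2^j\le N+\sum_{k=1}^N\frac4{kp_k}\le5\Lambda.$$
Second, $a_j\sqrt{x_j}\le3\cdot2^j\nu_j$, and so $\sum_ja_j\sqrt{x_j}\le6S$.

The inequality $\log_2z\le z$ gives $\log_2x_j\le2\log_2G+2\sqrt{x_j}/G$. Hence
$$\sum_ja_j\log_2x_j\le10\Lambda\log_2G+12\Lambda.$$
It follows that $2\mu\le240\Lambda\log_2G+468\Lambda\le468\Lambda\log_2(2G)$. ∎

### B. Proof of Theorem 6

The lower bound follows from Theorem 1(a), since $\Lambda\ge N$. For the upper bound we may assume $\theta\le1/2$.

*Policy.* Let $n=\lceil\sqrt N\rceil$. Divide the UEs into at most $n$ batches of at most $n$ members, and serve the batches cyclically as follows.

1. Send a fresh update for each member once. Call two members *friends* if each received the other's packet.
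2. Scan the unassigned members in a fixed order, adding a member to the current clique if it is a friend of everyone already in it. Remove the resulting clique and repeat until all members are assigned.
3. For each clique, repeat the XOR of its members' updates until all of them have received it.

Each member knows every term of its XOR other than its own update, so it decodes.

*Clique sizes.* Distinct pairs are friends independently, with probability at least $\theta^2$. A scan examines only pairs that involve a member of the clique being formed. The pairs among the remaining UEs are thus still unexamined when the next scan starts.

Let $k=\lfloor\ln N/(16\ln(1/\theta))\rfloor$. While a clique has fewer than $k$ members, each scanned UE joins it with conditional probability at least $\theta^{2k}\ge N^{-1/8}$. Divide a scan of at least $N^{1/4}$ UEs into $k$ segments of length at least $\lfloor N^{1/4}/k\rfloor$. If the clique ends with fewer than $k$ members, some segment contributed none. This has probability at most
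$$k\exp\big(-N^{-1/8}\lfloor N^{1/4}/k\rfloor\big)\le n^{-2}$$
for large $N$. There are at most $n$ scans. With probability at least $1-1/n$, all but $N^{1/4}$ members of the batch therefore lie in cliques of size at least $k$.

*Duration.* A clique of size $c$ takes the maximum of $c$ independent geometric times. Comparison with exponential variables of rate $\theta$ bounds its mean by $1+H_c/\theta\le2H_c/\theta$. Since $H_c/c$ is decreasing, Step 3 has expected length at most
$$\frac2\theta\Big(\frac{nH_k}k+N^{1/4}+1\Big)=O_\theta\Big(\frac{n\ln\ln N}{\ln N}\Big).$$

Given any history, the current batch ends within $n+2n/\theta$ slots in expectation. One further visit to every batch refreshes all UEs. Thus $\mathbb E\,\tau(s)\le N+O_\theta(N\ln\ln N/\ln N)$ for every $s$, and (1) completes the proof. ∎

### C. Proof of Theorem 8

Choose a prime $q\ge5$ with $1/(2\log_2q)\le\varepsilon$. We may assume $N=q^{2n}$, at the cost of increasing $N$ by a factor of at most $q^2$. Indeed, we can add dummy UEs with zero messages, omit the packets with dummy labels, and extend every permutation by the identity. Put
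$$g=(\sqrt q/2)^n\ge N^{1/4-\varepsilon},\qquad w=\lceil N/g\rceil\le N.$$

*Arrays.* Identify the packet labels with $\Sigma^n$, where $\Sigma=[q^2]$. Let $F$ be the set of $n\times(q-1)$ arrays over $\Sigma$, so that $|F|=N^{q-1}$. A label $a$ *sees* $f\in F$ if $a_j$ occurs in row $j$ of $f$ for more than $n/2$ rows $j$. For a uniform $f$, each row has this property independently with probability less than $1/q$. Hence $a$ sees at most a fraction $2^nq^{-n/2}=1/g$ of $F$.

Let $\mathcal Z$ be the set of $n\times q$ arrays $z=(a,f)$ with first column $a$. The group $\mathbb F_q^n$ acts on $\mathcal Z$: the vector $\gamma$ rotates row $j$ cyclically by $\gamma_j$ places.

Take a maximal linear subspace $\mathcal C\subseteq\mathbb F_q^n$ whose nonzero vectors all have Hamming weight greater than $n/2$. By maximality, the balls of radius $n/2$ around $\mathcal C$ cover $\mathbb F_q^n$. Each ball has at most $2^nq^{n/2}$ points, so $|\mathcal C|\ge g$.

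Since $q$ is prime, $\gamma$ fixes $z$ only if every row with $\gamma_j\ne0$ is constant. A nonzero $\gamma\in\mathcal C$ therefore fixes at most a fraction $q^{-(q-1)n}\le1/|\mathcal C|$ of $\mathcal Z$. By Burnside's lemma, $\mathcal C$ has at most $2|\mathcal Z|/g$ orbits.

*Encoding.* Suppose that $w|F|$ divides $B$. Split each message into $w$ equal parts, and each part into equal pieces indexed by $F$. Use one shuffle for each part. Its packet $P_a$ contains, from that part of every message, the pieces whose indices $a$ sees. This is at most $NB/(wg)\le B$ bits.

Let $\sigma$ be the resulting permutation. For $z=(a,f)$, let $W_z$ be piece $f$ of this part of the message of UE $\sigma^{-1}(a)$. For every orbit $O$ of $\mathcal C$, compute $\bigoplus_{z\in O}W_z$. Over all $w$ parts, these sums occupy at most $2NB/g\le2wB$ bits. Send them to every UE in $2w$ further shuffles, each consisting of $N$ identical packets.

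*Decoding.* Let $z=(a,f)$, and let $z'=(a',f')\ne z$ lie in the same orbit. Then $z'$ is obtained from $z$ by a nonzero $\gamma\in\mathcal C$. In more than $n/2$ rows, this rotation moves $a_j$ out of the first column, so $a$ sees $f'$. Thus $P_a$ contains $W_{z'}$.

UE $\sigma^{-1}(a)$ can therefore cancel all other terms of the orbit sum and recover $W_z$. Doing so for every $f$ and every part recovers its message.

The code uses $3w=O(N^{3/4+\varepsilon})$ shuffles, and $w|F|\le N^q$. As in Theorem 3, running it twice handles every $B\ge N^q$. All sets involved have size polynomial in $N$, and $\mathcal C$ can be built greedily, so the running time is polynomial. The competitive ratio follows from Theorem 7(a). ∎
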